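\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathsf B}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf The Price of Bundling: Minimax Estimation of the Baseline Hazard in the Functional Accelerated Failure Time Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the functional accelerated failure time model, an infinite-dimensional slope sits inside the argument of an unknown baseline hazard. Existing theory gives both parameters the slower of their two rates. We determine the minimax rate of each, allowing censoring to depend on the covariates in an unspecified way. Let $r>1/2$ be the effective smoothness of the slope and $\kappa>0$ the H\"older smoothness of the hazard. The slope always attains its usual rate. The hazard attains the rate it would have with a known slope if and only if $r\ge1$ or $\kappa\ge(r+1)/(2r)$. For $r\ne1$, the baseline survival curve on an interval is $\sqrt n$-estimable if and only if $r>1$ or $\kappa\ge1/(2r)$. Below each threshold there are two slower regimes. We find their exponents for covariates with independent scores, and their exact rates, including logarithms, for Gaussian covariates. The lower bounds come from a result showing that uncertainty about the slope hides high-frequency features of the error distribution from every test.
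\end{abstract}

\section{Introduction}

Curves are now common as covariates in regression (Ramsay and Silverman, 2005). The optimal rate for the slope function is known in the functional linear model (Cai and Yuan, 2012) and in the functional Cox model (Qu, Wang, and Wang, 2016). In the Cox model the baseline hazard is a function of observed time, and the partial likelihood separates it from the slope.

The accelerated failure time model has no such separation. Its functional version is
\begin{equation}\label{model}
T=\alpha^\top X+\int_0^1\beta(s)Z(s)\,ds+\varepsilon ,
\end{equation}
where $T$ is a transformed failure time subject to right censoring and $\varepsilon$ has an unknown hazard $\lambda=e^g$. The slope enters the likelihood through the argument of $g$, so the two are \emph{bundled}. For scalar covariates, efficient estimators of $\alpha$ were given by Zeng and Lin (2007) and Ding and Nan (2011). Okuno et al.\ (2026) treat the scalar coefficient of a partially linear version. Liu, Su, Liu, Yin, and Zhao (2024) studied sieve maximum likelihood in \eqref{model}. For $g$ of smoothness at least three, their Theorem 2 gives $\hat\beta$ and $\hat g$ a common rate, which is that of the rougher parameter.

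This leaves open whether bundling has an intrinsic cost. There are two reasons to suspect one. First, the errors are seen only through residuals, which are blurred by the nonparametric error in the slope. Second, censoring selects the risk sets according to the covariates, so this error does not average out even to first order.

The closest earlier work concerns the error distribution in nonparametric regression. Van Keilegom and Akritas (1999), Akritas and Van Keilegom (2001), and M\"uller, Schick, and Wefelmeyer (2007) give smoothness conditions under which residuals yield $\sqrt n$-consistent estimators of the distribution function. Efromovich (2005) gives conditions under which the error density can be estimated as well as if the errors were observed. Mammen (1996) describes the bias of the residual empirical process in growing dimension. These results give sufficient conditions or concern particular estimators. To our knowledge, the exact thresholds and the minimax rates below them have not been determined for \eqref{model}, even without censoring.

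Our contributions are the following.
\begin{itemize}
\item[(i)] We show that high-frequency perturbations of the error density, with energy far above the usual detection level, cannot be detected when the slope is unknown (Proposition \ref{pro}).
\item[(ii)] We find the minimax rates of the slope and the hazard for every smoothness of the hazard (Theorems \ref{t1} and \ref{t2}). In the smoothness range of Liu et al., both parameters attain their own optimal rates. For rough slopes the hazard can pay a polynomial price.
\item[(iii)] We find the threshold for $\sqrt n$-estimation of the baseline survival curve and the minimax rates below it (Theorem \ref{t3}). For a differentiable slope, any positive H\"older exponent of the hazard is enough.
\item[(iv)] We attain these rates with no model for, and no smoothness of, the censoring distribution.
\end{itemize}

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

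\section{Estimation Method}

We observe $n$ independent copies of $(Y,\Delta,U)$, where $U=(X,Z)$, $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. As in Liu et al., $U$ is centered, which fixes the location of $\varepsilon$. We treat its covariance as known. Let $(\alpha,\beta)$ range over a ball in $\R^p\times\mathcal H$, where $\mathcal H$ is a Hilbert space embedded in $L_2[0,1]$. Diagonalize the covariance relative to this ball, as in Cai and Yuan (2012). The regression function becomes $\ip\theta\xi=\sum_j\theta_j\xi_j$ with centered orthonormal \emph{scores} $\xi_j$, and the ball becomes an ellipsoid. We take it to be
\[
\Theta=\Big\{\theta:\sum_{j\ge1}j^{2r}\theta_j^2\le1\Big\},\qquad r>1/2 .
\]
The restriction $r>1/2$ is forced by $E\|Z\|^2<\infty$. If $\mathcal H=L_2$ and the covariance eigenvalues of $Z$ are of order $j^{-2r}$, the exponent is $r$; Brownian motion has $r=1$. A first-order Sobolev ball is always contained in a multiple of the ellipsoid with $r=3/2$. The $\ell_2$-norm $\|\theta\|$ is the prediction norm.

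Fix an interval of interest $[a,b]$. The targets are $\theta$, the log-hazard $g$ on $[a,b]$, and $\Lambda(t)=\int_a^t\lambda$ on $[a,b]$. Estimating $\Lambda$ is equivalent to estimating the survival curve $P(\varepsilon>t\mid\varepsilon>a)=e^{-\Lambda(t)}$. Put
\[
I_s=[a-s,b+s],\qquad J=I_2,\qquad \delta=n^{-r/(2r+1)},\qquad \delta_\star=\delta/\sqrt{\log n}.
\]
Let $C^\kappa$ be the H\"older space, with $C^1$ meaning bounded and Lipschitz. Let $\lambda_*=\chi\lambda$, where $0\le\chi\le1$ is smooth, equals one on $I_3$ and is supported in $I_4$. Let $\mathcal L$ be a ball of $C^\kappa$ functions supported in $I_4$, large enough to contain every $\lambda_*$ allowed by Condition (A4) below. Let $\mathcal U=\{u\in2\Theta:\|u\|\le\delta\log n\}$.

Split the sample into three equal parts. Arrange the first part in disjoint pairs, and let $\tilde\theta$ minimize over $\Theta$ the average of the Gehan loss (see Jin et al., 2003)
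\begin{equation}\label{gehan}
\Delta_1\{e_2(\theta)-e_1(\theta)\}_++\Delta_2\{e_1(\theta)-e_2(\theta)\}_+,\qquad e_i(\theta)=Y_i-\ip\theta{\xi_i}.
\end{equation}
Write $u_0=\tilde\theta-\theta$ and $\tau=\|u_0\|$. The second part gives an estimate $\hat\tau$ of $\tau$ (Lemma \ref{scale}).

For simplicity we index the third part by $i=1,\dots,n$, which affects only constants. Put $e_i=e_i(\tilde\theta)$, $N_i(y)=\Delta_i1\{e_i\le y\}$ and $R_i(y)=1\{e_i\ge y\}$. To undo the selection of the risk sets, subject $i$ receives a nondecreasing weight function $w_i$, chosen from $\xi_i$ and the earlier subjects (Lemma \ref{bal}). The weights make $w_iR_i$ act like the constant one on the functions that matter. Define
\begin{gather*}
\psi_{v,t}(y,\xi)=1\{y+\ip v\xi\le t\}-1\{y+\ip v\xi\le a\},\\
\hat A_v(t)=\frac1n\sum_i\int_J w_i(y)\psi_{v,t}(y,\xi_i)\,dN_i(y),\\
A_v(t;u,\ell)=\frac1n\sum_i\int_J\psi_{v,t}(y,\xi_i)\,\ell(y+\ip u{\xi_i})\,dy .
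\end{gather*}
Thus $\hat A_v$ is a weighted cumulative hazard of the residuals at $\tilde\theta-v$. We use four constructions. In each, $\hat g=\log\max(\hat\lambda,1/L)$ with $L$ as in (A4).

\medskip\noindent\textbf{(E1) Smoothing.} Let $\hat\Lambda=\hat A_0$ and $\hat\lambda(t)=\int_JK(t-y)\,d\hat A_0(y)$. Here $K$ is a smooth compactly supported kernel of order exceeding $\kappa$, with bandwidth $n^{-1/(2\kappa+1)}$.

\medskip\noindent\textbf{(E2) Deconvolution.} Following Stefanski and Carroll (1990), take instead the kernel with Fourier transform $\chi_1(hx)\exp(\hat\tau^2x^2/2)$. Here $\chi_1$ is smooth, even and supported in $[-1,1]$ with $\chi_1(0)=1$, and $h=\max(\hat\tau,\delta)/\sqrt{\eta\log n}$ for a small $\eta=\eta(r,\kappa)>0$. Define $\hat\lambda$ as in (E1) and $\hat\Lambda(t)=\int_J\{K(t-y)-K(a-y)\}\hat A_0(y)\,dy$.

\medskip\noindent\textbf{(E3) Joint least squares.} Let $h=\max(n^{-1/(2\kappa+1)},n^{-1/(2\kappa+1/r)})$. Let $(\hat u,\hat\lambda)$ minimize
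\[
\sum_i\Big\{\int_J\ell(y+\ip u{\xi_i})^2R_i(y)\,dy-2\int_J\ell(y+\ip u{\xi_i})\,dN_i(y)\Big\}
\]
over $u$ in a minimal $h$-net of $\mathcal U$ and $\ell$ in a minimal $h^\kappa$-net of $\mathcal L$ in supremum norm.

\medskip\noindent\textbf{(E4) Minimum distance.} Let $h=n^{-1/(2\kappa+1+1/r)}$. Let $\mathcal N$ be the product of a minimal $h$-net of $\mathcal U$ and an equally spaced grid on $I_1$ with mesh of order $h$. In the spirit of Yatracos (1985), let $(\hat u,\hat\ell)$ minimize
\[
\max_{(v,t)\in\mathcal N}|\hat A_v(t)-A_v(t;u,\ell)|
\]
over $\mathcal U\times\mathcal L$, to within $1/n$. Put $\hat\Lambda(t)=\int_a^t\hat\ell$.

\section{Theoretical Results}

Let $L$ be a sufficiently large constant. We use the following conditions.
\begin{itemize}
\item[(A1)] $\theta\in\Theta$, and $E\exp(\ip u\xi^2/L)\le2$ whenever $\|u\|=1$.
\item[(A2)] $\ip u\xi$ has a density bounded by $L$ whenever $\|u\|=1$.
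\item[(A3)] $\varepsilon$ is independent of $(U,C)$, and $P(Y-\ip\theta\xi>b+4\mid U)\ge1/L$.
\item[(A4)] The $C^\kappa$-norm of $\lambda$ on $(-\infty,b+4]$ is at most $L$, and $\lambda\ge1/L$ on $[a,b]$.
\end{itemize}

Conditions (A1) and (A2) hold for Gaussian scores and for independent uniform scores. Among the upper bounds, only those for (E3) and (E4) use (A2). Discrete covariates are therefore allowed when $\kappa\ge1$. Condition (A3) is the positivity condition of Ding and Nan (2011) and Liu et al., and it is our only restriction on censoring. Condition (A4) places $[a,b]$ inside the support of $\varepsilon$. This agrees with the simulations of Liu et al., whereas their theory takes $a$ to be the left endpoint.

The law of $U$ is fixed. The model consists of all slopes, hazards and conditional censoring laws that satisfy the conditions. A rate $\rho_n$ is \emph{attainable} if some estimator has error $O_p(\rho_n)$ uniformly over the model. It is a \emph{lower bound} if, for some $c>0$,
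\[
\liminf_n\ \inf_{\text{estimators}}\ \sup_{\text{model}}\ P(\text{error}\ge c\rho_n)>0 .
\]

We first describe what the data cannot identify. Let $\phi$ be the standard normal density. Let $P^n_{\theta,f}$ be the law of an uncensored sample with error density $f$.

\begin{pro}\label{pro}
Suppose that (A1) and (A2) hold and the scores are independent. There are constants $c_0,C_0>0$ with the following property. Let $\omega=\omega_n\ge C_0/\delta_\star$. Let $\gamma=\gamma_n$ be a real function whose Fourier transform vanishes on $(-\omega,\omega)$, with
\[
\|\gamma\|_\infty\le\tfrac12,\qquad \|\gamma\|_2\le1/\log n,\qquad n\|\gamma\|_2^2\le c_0\,\omega^{1/r}.
\]
Let $f_\gamma$ be the density proportional to $\phi(1+\gamma)$. Then there are priors $\Pi_n$ on $\Theta$ such that
\[
\Big\|\int P^n_{\theta,f_\gamma}\,d\Pi_n(\theta)-\int P^n_{\theta,\phi}\,d\Pi_n(\theta)\Big\|_{TV}\to0 .
\]
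\end{pro}

With a known slope, the perturbation is detected as soon as $n\int\gamma^2\phi\to\infty$. The much larger level $\omega^{1/r}$ is the metric entropy of $\Theta$ at the wavelength of $\gamma$.

\begin{thm}\label{t1}
Under (A1), (A3) and (A4), for every $\kappa>0$, the rate $\delta$ is attained by $\|\tilde\theta-\theta\|$ and is a lower bound.
\end{thm}

This is the usual rate for the slope, and its proof is standard. The next two theorems are the main results.

\begin{thm}\label{t2}
Suppose that (A1)--(A4) hold. For the loss $\|\hat g-g\|_{L_2[a,b]}$, let
\[
\rho_n^g=\begin{cases}
n^{-\kappa/(2\kappa+1)}, & r\ge1\ \text{ or }\ \kappa\ge\frac{r+1}{2r},\\[2pt]
n^{-\kappa/(2\kappa+1/r)}, & r<1\ \text{ and }\ \kappa<1,\\[2pt]
\delta_\star^{\,\kappa}, & r<1\ \text{ and }\ 1\le\kappa<\frac{r+1}{2r}.
\end{cases}
\]
\begin{itemize}
\item[(i)] In the first two cases $\rho_n^g$ is attainable. In the third, $\delta^\kappa$ is attainable, and $\rho_n^g$ is attainable if the scores are Gaussian.
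\item[(ii)] If the scores are independent, $\rho_n^g$ is a lower bound.
\end{itemize}
\end{thm}

\begin{thm}\label{t3}
Suppose that (A1)--(A4) hold. For the loss $\sup_{[a,b]}|\hat\Lambda-\Lambda|$, let
\[
\rho_n^\Lambda=\begin{cases}
n^{-1/2}, & r>1\ \text{ or }\ \kappa\ge\frac1{2r},\\[2pt]
n^{-(\kappa+1)/(2\kappa+1+1/r)}, & r<1\ \text{ and }\ \kappa<\frac12,\\[2pt]
\delta_\star^{\,\kappa+1}, & r<1\ \text{ and }\ \frac12\le\kappa<\frac1{2r}.
\end{cases}
\]
\begin{itemize}
\item[(i)] In the first two cases $\rho_n^\Lambda$ is attainable. In the third, $\delta^{\kappa+1}$ is attainable, and $\rho_n^\Lambda$ is attainable if the scores are Gaussian.
\item[(ii)] If the scores are independent, $\rho_n^\Lambda$ is a lower bound.
\item[(iii)] In the remaining case $r=1$, $\kappa<1/2$, the rate $n^{-1/2}\log n$ is attainable and $n^{-1/2}$ is a lower bound.
\end{itemize}
\end{thm}

The first line of each theorem is the rate with a known slope. It holds for every $r>1/2$ exactly when $\kappa\ge3/2$ for the hazard, and exactly when $\kappa\ge1$ for the survival curve. The lower bounds use uncensored data, so censoring does not change the minimax rates.

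An error of size $\delta$ in the residuals leads to bias bounds of order $\delta^\kappa$ and $\delta^{\kappa+1}$. Terms of this form are unavoidable when a known smooth functional of a high-dimensional parameter is estimated (Koltchinskii and Zhilova, 2021). Here they can be beaten by a power of $n$ when the hazard is rough. The reason is that fine structure strong enough to matter also carries enough information to align the slope. For example, when $r=3/4$ and $\kappa=1/4$, we have $\delta^\kappa=n^{-3/40}$, the minimax rate for $g$ is $n^{-3/22}$, and the rate with a known slope is $n^{-1/6}$.

\section{Concluding Remarks}

The cost of bundling falls on the hazard alone, and it is polynomial only when $r<1$. For slopes in an $L_2$-ball, this means curves whose eigenvalues decay more slowly than those of Brownian motion.

Two logarithmic gaps remain: the third regime for non-Gaussian scores, and Theorem \ref{t3}(iii). The estimators use $r$, $\kappa$, $L$ and the covariance of $U$, and we do not address adaptation. The weights and the searches in (E3) and (E4) involve exponentially large nets. They establish what is statistically possible and are not proposed as practical algorithms. The hidden oscillations of Proposition \ref{pro} resemble those in the continuous learning with errors problem (Bruna et al., 2021), which suggests that the polynomial gains over residual methods may be computationally hard. We have not proved this.

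\appendix
\section{Proofs of Theorems}

\subsection{Lemmas}

The symbol $\lesssim$ hides constants that are uniform over the model. Define
\[
\B_uF(t)=EF(t+\ip u\xi).
\]
When $u$ or $F$ is an estimator, this expectation is over a fresh copy of $\xi$. Since $\xi$ is centered,
\begin{equation}\label{blur}
\|\B_uF-F\|_\infty\lesssim\|F\|_{C^s}\|u\|^s,\qquad 0<s\le2 .
\end{equation}
The $\epsilon$-entropy of $\Theta$ in $\ell_2$ is $O(\epsilon^{-1/r})$. That of a $C^s$-ball on a compact interval is $O(\epsilon^{-1/s})$ in supremum norm. For these facts, and for the symmetrization, contraction and Dudley inequalities, see Gin\'e and Nickl (2016).

In all upper bounds after Theorem \ref{t1}, we condition on $\tilde\theta$ and assume $\tau\le M\delta$ for a fixed $M$, on which constants may depend. By Theorem \ref{t1} this is enough. In particular $u_0\in\mathcal U$ for large $n$.

Put $D_i=\ip{u_0}{\xi_i}$. If $|D_i|\le1$, then on $J$
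\begin{equation}\label{ideal}
N_i\text{ has intensity }R_i(y)\lambda_*(y+D_i),\qquad E\{R_i(y)\mid\xi_i\}\ge1/L .
\end{equation}
The event $|D_i|>1$ has probability $o(1/n)$. On it, replace $e_i$ by an uncensored, possibly infinite, variable with hazard $\lambda_*(\cdot+D_i)$. This changes the law of the third part by $o(1)$ in total variation. Since $\exp(-\int\lambda_*)\ge1/L$, we may thus assume \eqref{ideal} for all $i$.

Divide $J$ into $n$ equal cells $J'$. With $u,v\in\mathcal U$, $t\in J$ and $\ell\in\mathcal L$, define
\begin{gather*}
\mathcal F_1=\{\psi_{v,t}(y,\xi)\,\ell(y+\ip u\xi)\},\qquad
\mathcal F_2=\{|J'|^{-1}1_{J'}(y)\,\ell(y+\ip u\xi)\},\\
G_i(f)=\int_J\{w_i(y)R_i(y)-1\}f(y,\xi_i)\,dy .
\end{gather*}

\begin{lemma}\label{bal}
There are nondecreasing weights $w_i:J\to[1,L]$, each computed from $\xi_i$ and the earlier observations, such that $\sup_{\mathcal F_1}|n^{-1}\sum_iG_i(f)|=O_p(n^{-1/2})$. If $\kappa\ge1$, there are also such weights with $\sup_{\mathcal F_2}|n^{-1}\sum_iG_i(f)|=O_p(\sqrt{\log n/n})$.
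\end{lemma}

We use the first weights to estimate $\Lambda$ and the second to estimate $g$. Balancing over a function class is the idea of Hirshberg and Wager (2021). Our sequential construction adapts defensive forecasting (Vovk, Takemura, and Shafer, 2005).

\begin{lemma}\label{unif}
With the weights for $\mathcal F_1$, the following hold.
\begin{itemize}
\item[(i)] $A_v(t;u,\ell)=\int_a^t\B_{u-v}\ell+O_p(n^{-1/2})$, uniformly in $u,v\in\mathcal U$, $\ell\in\mathcal L$ and $t\in I_1$.
\item[(ii)] $\sup_{t\in J}|\hat A_0(t)-\int_a^t\B_{u_0}\lambda_*|=O_p(n^{-1/2})$.
\item[(iii)] In (E4), $\max_{\mathcal N}|\hat A_v(t)-A_v(t;u_0,\lambda_*)|=O_p(\epsilon_n)$. Here $\epsilon_n$ is $h^{\kappa+1}$, $n^{-1/2}\log n$ or $n^{-1/2}$ according as $r<1$, $r=1$ or $r>1$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{scale}
If $\kappa\ge1/2$, the second part of the sample gives an estimator with $\hat\tau^2-\tau^2=o_p(\delta_\star^2)$.
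\end{lemma}

\begin{lemma}\label{unb}
Under (A1) and (A2), the following hold.
\begin{itemize}
\item[(i)] $|Ee^{\ii\ip u\xi}|\le1-c\min(\|u\|^2,1)$ for all $u$.
\item[(ii)] $\|F-G\|_2^2\lesssim E\|F(\cdot+\ip u\xi)-G\|_2^2$ for all $u$ and all $F,G\in L_2(\R)$.
\item[(iii)] If $\|u_1\|,\|u_2\|\in[\sigma/2,2\sigma]$, there is a signed measure $\mathsf m$ with $|\mathsf m|(\R)\lesssim1$ and $|\mathsf m|\{|y|>1/2\}\lesssim\sigma^{3/2}$ such that, for bounded $F$,
\[
F-\B_{u_2}F=\mathsf m*(F-\B_{u_1}\B_{u_2}F).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{dec}
Let the scores be Gaussian and $\kappa\ge1/2$. With probability tending to one, the kernel in (E2) satisfies $h\asymp\delta_\star$ and
\[
\|K\|_1+h^{1/2}\|K\|_2+h\|K'\|_1\lesssim n^\eta .
\]
Moreover, for $0<s<2$,
\[
\sup_{t\in[a,b]}\Big|\int_JK(t-y)\B_{u_0}F(y)\,dy-F(t)\Big|\lesssim\|F\|_{C^s}(h^s+n^\eta h^2).
\]
\end{lemma}

\subsection{Proof of Proposition \ref{pro}}

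We use the second moment method (Ingster and Suslina, 2003). The null hypothesis is itself a mixture, so the second moment does not factor over observations. Steps 2 and 4 restore a product form. Write $\mathcal E=\|\gamma\|_2^2$.

\medskip\noindent\emph{Step 1: the prior.}
Let $k_0$ be the power of two in $[\omega^{1/r},2\omega^{1/r})$, and put $k_l=2^{-l}k_0$. Let $m$ be the least integer with $4^{rm}\ge C_1\log n$, where $C_1$ is chosen in Step 5. For $0\le l\le m$ and $k_l<j\le2k_l$, take independently
\[
\theta_j\sim N(0,\sigma_l^2),\qquad \sigma_l^2=c_12^{-r\min(l,m-l)}k_l^{-2r-1}.
\]
Set the other coordinates to zero and omit them from the notation. Let $\Sigma$ be the prior covariance.

We have $k_m^{-r}\le2^r\sqrt{C_1}\,\delta/C_0$, so $k_m$ grows at least polynomially in $n$. For small $c_1=c_1(r)\le 1$, the sum $\sum j^{2r}\theta_j^2$ has mean at most $1/2$ and variance $O(1/k_m)$. Conditioning on $\Theta$ therefore changes both mixtures by $o(1)$, and we work with the Gaussian prior.

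Since $\delta^{2+1/r}=1/n$, we have $n\|\Sigma\|\le(2^r\sqrt{C_1}/C_0)^{2+1/r}$, which is as small as we wish for large $C_0$. Also $\tr\Sigma\lesssim\omega^{-2}\log n\lesssim\delta^2$. Put $\nu=\tr\Sigma+n^{-1}\log n$. Because $r>1/2$,
\begin{equation}\label{small}
n\nu\to\infty,\qquad n\nu^2\to0,\qquad n\mathcal E\nu\lesssim(\omega^{1/r-2}+\mathcal E)\log n\to0 .
\end{equation}

\medskip\noindent\emph{Step 2: the second moment.}
By Plancherel's identity, $|\int\phi\gamma|\le e^{-\omega^2/4}$. Up to a factor $1+o(1)$, the likelihood ratio of the mixtures is therefore
\[
\mathcal R=E\Big[\prod_i\{1+\gamma(\varepsilon_i)\}\Bigm|\text{data}\Big],
\]
computed under normal errors. As $E\mathcal R\to1$, it suffices to show that $E\mathcal R^2\le1+o(1)$.

Let $\varepsilon'$ be a conditionally independent copy of the error vector $\varepsilon$ given the data. Then
\[
E\mathcal R^2=E\prod_i\{1+\gamma(\varepsilon_i)\}\{1+\gamma(\varepsilon_i')\}.
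\]
Let $\Xi$ be the matrix with rows $\xi_i^\top$, and let $\Gamma=(\Sigma^{-1}+\Xi^\top\Xi)^{-1}$ be the posterior covariance. Given $\Xi$, the pair $(\varepsilon,\varepsilon')$ is Gaussian and exchangeable. Hence $(\varepsilon-\varepsilon')/2$ and $(\varepsilon+\varepsilon')/2$ are independent. The first has the law of $\Xi z$ with $z\sim N(0,\Gamma/2)$. The second has covariance $I-\Xi\Gamma\Xi^\top/2\succeq I/2$.

The density of the second vector at $(t_i)$ equals $E\prod_i\phi(t_i-\ii\ip{z'}{\xi_i})$, where $z'\sim N(0,\Gamma/2)$. This follows by diagonalizing and evaluating one-dimensional Gaussian integrals, which converge absolutely. Taking $z$ and $z'$ independent given $\Xi$, we obtain
\begin{gather*}
E\mathcal R^2=E\prod_iF(\ip z{\xi_i},\ip{z'}{\xi_i}),\\
F(d,d')=\int\{1+\gamma(t+d)\}\{1+\gamma(t-d)\}\phi(t-\ii d')\,dt .
\end{gather*}

\medskip\noindent\emph{Step 3: one factor.}
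The constant term of $F$ is one. By Plancherel's identity, each linear term has modulus at most
\[
\Big(\frac1{2\pi}\int_{|x|\ge\omega}e^{-x^2+2|xd'|}\,dx\Big)^{1/2}\le e^{d'^2-\omega^2/4}.
\]
Put $\tilde\gamma=\gamma\sqrt\phi$ and
\[
\mathcal C(d)=\int\tilde\gamma(t+d)\tilde\gamma(t-d)\,dt=e^{-d^2/2}\int\gamma(t+d)\gamma(t-d)\phi(t)\,dt .
\]
Then $|\mathcal C|\le\min(\mathcal E,1/4)$. We have $\phi(t-\ii d')=\phi(t)e^{\ii td'+d'^2/2}$ and
\[
|e^{\ii td'+d'^2/2}-e^{-d^2/2}-\ii td'|\lesssim(1+t^2)(d^2+d'^2)e^{d'^2}.
\]
So the quadratic term of $F$ is $\mathcal C(d)+\ii y+O\{\mathcal E(d^2+d'^2)e^{d'^2}\}$, with $y$ real and $|y|\le\mathcal E|d'|$. Since $|1+\mathcal C+\ii y|\le1+\mathcal C+y^2$,
\begin{equation}\label{factor}
|F(d,d')|\le1+\mathcal C(d)+O\big[\{\mathcal E(d^2+d'^2)+e^{-\omega^2/4}\}e^{d'^2}\big].
\end{equation}

\medskip\noindent\emph{Step 4: decoupling from the design.}
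Let $\bar\Gamma=(\Sigma^{-1}+nI)^{-1}$. Let $\bar E$ denote expectation when $z,z'$ are independent $N(0,\bar\Gamma/2)$ vectors, independent of $\Xi$. Put $W=\|z\|^2+\|z'\|^2$. The inequality $\log\det(\bar\Gamma\Gamma^{-1})\le\tr(\bar\Gamma\Gamma^{-1}-I)$ shows that the density of the original law with respect to this one is at most $\prod_ie^{q(\xi_i)}$, where
\[
q(\xi)=\xi^\top\bar\Gamma\xi-\tr\bar\Gamma-\ip z\xi^2-\ip{z'}\xi^2+W .
\]
Consequently $E\mathcal R^2\le\bar EQ^n$, where $Q=E_\xi\{e^{q}|F(\ip z\xi,\ip{z'}\xi)|\}$.

We have $E_\xi q=0$ and $E_\xi q^4\lesssim(\nu+W)^4$. Also $q+\ip{z'}\xi^2\le W+\xi^\top\bar\Gamma\xi$. By (A1) and Jensen's inequality, $E\exp(2\xi^\top\bar\Gamma\xi)\le2$ for large $n$. Put $\bar{\mathcal C}=|E_\xi\mathcal C(\ip z\xi)|$. Expand $e^q$ to second order against the constant in \eqref{factor}, and to first order against $\mathcal C$. This gives
\[
Q\le1+\bar{\mathcal C}+O\big[e^W\{(\nu+W)^2+\mathcal E(\nu+W)+e^{-\omega^2/4}\}\big].
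\]
On $\{W\le9\nu\}$, \eqref{small} yields $Q^n\le\{1+o(1)\}e^{n\bar{\mathcal C}}$. For all $W$, we have $Q\le\exp\{\bar{\mathcal C}+C_2(\nu+W)\}$ with $C_2=C_2(L)\ge1$.

Choose $C_0$ so large that $n\|\Sigma\|\le1/(6C_2)$. Then
\[
\bar Ee^{3C_2nW}=\det(I-3C_2n\bar\Gamma)^{-1}\le e^{6C_2n\nu},
\]
and hence $\bar E[e^{2C_2n(\nu+W)};W>9\nu]\le e^{-C_2n\nu}\to0$. By the Cauchy--Schwarz inequality, it remains to prove that $\bar Ee^{2n\bar{\mathcal C}}\to1$.

\medskip\noindent\emph{Step 5: two posterior draws are rarely aligned.}
The function $\mathcal C(d)$ is the integral of $e^{2\ii xd}$ against the spectral measure of $\tilde\gamma$, which has mass at most $\mathcal E$. The Fourier transform of $\sqrt\phi$ is proportional to $e^{-x^2}$, so by Young's inequality the mass on $\{|x|<\omega/2\}$ is $O(e^{-\omega^2/4})$. Independence of the scores and Lemma \ref{unb}(i) now give
\[
2n\bar{\mathcal C}\le2n\mathcal Ee^{-cV}+o(1),\qquad V=\sum_j\min(\omega^2z_j^2,1).
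\]
In block $l$, each $z_j$ has variance at least $\sigma_l^2/4$. Let $\Omega_l$ be the event that $z_j^2\ge\sigma_l^2/16$ for at least a quarter of the block. By Hoeffding's inequality, $\Omega_l$ fails with probability at most $e^{-k_l/8}$. Note that $\omega^2\sigma_l^2\lesssim\log n/k_m\to0$. On $\Omega_l$ we therefore have
\[
V\ge k_l\omega^2\sigma_l^2/64\ge c_22^{rl},
\]
and on $\Omega_m$ we have $V\ge c_2C_1\log n$, where $c_2=c_2(r)$.

Choose $C_1\ge2/(cc_2)$. Then $2n\bar{\mathcal C}=o(1)$ on $\Omega_m$. Off $\Omega_m$, let $l$ be the least index for which $\Omega_l$ fails. If $l=0$, then $2n\mathcal Ee^{-cV}\le2c_0k_0$. If $l\ge1$, then
\[
2n\mathcal Ee^{-cV}\le2c_0k_l2^l\exp(-cc_22^{r(l-1)}).
\]
For small $c_0$, both bounds are at most $k_l/16$. Hence
\[
\bar Ee^{2n\bar{\mathcal C}}\le\{1+o(1)\}\Big(1+\sum_{l\le m}e^{-k_l/16}\Big)\to1 .
\]
This completes the proof.\qed

\subsection{Proof of Theorem \ref{t1}}

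Let $Y_i^0=Y_i-\ip\theta{\xi_i}$. At the parameter $\theta+u$, the loss \eqref{gehan} is the convex, 1-Lipschitz function
\[
\Delta_1(Y_2^0-Y_1^0+x)_++\Delta_2(Y_1^0-Y_2^0-x)_+
\]
of $x=\ip u{\xi_1-\xi_2}$. Given the covariates, its derivative at zero has mean
\[
P(\Delta_1=1,Y_1^0<Y_2^0)-P(\Delta_2=1,Y_2^0<Y_1^0)=0,
\]
because both subjects have hazard $\lambda$ on this scale. On $\{\Delta_1=\Delta_2=1\}$, the pair $(Y_1^0,Y_2^0)$ has conditional subdensity at least $L^{-4}$ on $[a,b]^2$. The conditional excess risk is therefore at least $cx^2/(1+|x|)$. For $\|u\|\le1$, its mean is at least
\[
c(Ex^2)^2/E\{x^2(1+|x|)\}\gtrsim\|u\|^2 .
\]

Let $k=\lceil\delta^{-1/r}\rceil$ and $M\ge1$. Apply symmetrization and contraction, and split $u$ at coordinate $k$. The expected supremum of the centered empirical excess risk over $\{u\in2\Theta:\|u\|\le M\delta\}$ is then
\[
\lesssim n^{-1/2}(M\delta\sqrt k+k^{1/2-r})\lesssim M\delta^2 .
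\]
If $\|\tilde\theta-\theta\|>M\delta$, convexity gives a point at distance $M\delta$ from $\theta$ with nonpositive empirical excess risk. By Markov's inequality this has probability $O(1/M)$.

For the lower bound, take normal errors and no censoring. Apply Assouad's lemma (Tsybakov, 2009) to $\theta_j=\pm cn^{-1/2}$, $j\le k$. These points lie in $\Theta$ for small $c$, and neighbors have Kullback--Leibler divergence $2c^2$.\qed

\subsection{Proof of Theorem \ref{t2}}

\noindent\emph{Upper bound for $\kappa<1$.}
Use (E3). Write $f=\ell(y+\ip u\xi)$ for a candidate, $f_0=\lambda_*(y+\ip{u_0}\xi)$, and $m_f$ for one term of the criterion. By \eqref{ideal},
\[
E(m_f-m_{f_0})=E\int_J(f-f_0)^2R\,dy=:d(f)^2\asymp E\int_J(f-f_0)^2\,dy .
\]
The difference $m_f-m_{f_0}$ is bounded and has second moment $O\{d(f)^2\}$. The logarithm of the number of candidates is $O(h^{-1/r}+h^{-1})=O(nh^{2\kappa})$, and some candidate has $d(f)\lesssim h^\kappa$. By Bernstein's inequality and a union bound, the empirical mean of $m_f-m_{f_0}$ is within $d(f)^2/2+O_p(h^{2\kappa})$ of $d(f)^2$ for all candidates. Hence $d(\hat f)=O_p(h^\kappa)$.

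Let $\chi_0$ be Lipschitz, equal to one on $[a,b]$ and supported in $J$. Put $F=\chi_0\hat\lambda$ and $G=\chi_0\lambda_*$. A shift by $x$ changes $\chi_0$ by $O(|x|)$ in $L_2$, so
\[
E\|F(\cdot+\ip{\hat u}\xi)-G(\cdot+\ip{u_0}\xi)\|_2^2\lesssim d(\hat f)^2+(\delta\log n)^2 .
\]
Since $\kappa<1$, we have $\delta\log n=o(h^\kappa)$. Lemma \ref{unb}(ii) with $u=\hat u-u_0$ gives $\|\hat\lambda-\lambda\|_{L_2[a,b]}=O_p(h^\kappa)$, and $h^\kappa=\rho_n^g$. The same bound holds for $\hat g$, because $x\mapsto\log\max(x,1/L)$ is Lipschitz.

\medskip\noindent\emph{Upper bound for $\kappa\ge1$.}
On $J$, the measure $d\hat A_0-\B_{u_0}\lambda_*\,dy$ is the sum of
\begin{gather*}
\frac1n\sum_iw_i\{dN_i-R_i\lambda_*(y+D_i)\,dy\},\qquad
\frac1n\sum_i(w_iR_i-1)\lambda_*(y+D_i)\,dy,\\
\text{and}\qquad\Big\{\frac1n\sum_i\lambda_*(y+D_i)-\B_{u_0}\lambda_*(y)\Big\}dy .
\end{gather*}
Integrate $K(t-y)$ against each. The first gives an average of martingale differences with variance $O(\|K\|_2^2/n)$. The second has a bounded density whose averages over the $n$ cells are uniformly $O_p(\sqrt{\log n/n})$, by Lemma \ref{bal}. The third gives variance $O(\|K\|_1^2/n)$. So in $L_2[a,b]$,
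\begin{equation}\label{noise}
\hat\lambda-\int_JK(\cdot-y)\B_{u_0}\lambda_*(y)\,dy
=O_p\Big(\frac{\|K\|_2}{\sqrt n}+\|K\|_1\sqrt{\frac{\log n}n}+\frac{\|K'\|_1}n\Big).
\end{equation}

For (E1), \eqref{blur} and \eqref{noise} give the error $O_p(n^{-\kappa/(2\kappa+1)}+\delta^{\min(\kappa,2)})$. We have $\delta^2\le n^{-1/2}$, and $\delta\le n^{-1/(2\kappa+1)}$ exactly when $\kappa\ge(r+1)/(2r)$. The latter holds automatically if $r\ge1$. This proves the first case, and the bound $\delta^\kappa$ in the third.

In the third case with Gaussian scores, use (E2) and Lemma \ref{dec} with $s=\kappa<3/2$. The error is
\[
O_p\big[\delta_\star^\kappa+n^\eta\{\delta_\star^2+(n\delta_\star)^{-1/2}\}\big].
\]
Both terms in braces are smaller than $\delta_\star^\kappa$ by a power of $n$, so a small $\eta$ gives the claim.

\medskip\noindent\emph{Lower bounds.}
By translation assume $a<0<b$, and take $C=\infty$. For large $L$, normal errors satisfy (A3) and (A4) with room to spare. Hence so does every density $f$ for which $\|f-\phi\|_{C^\kappa}$ and the uniform distance between the distribution functions are small enough.

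The bound $n^{-\kappa/(2\kappa+1)}$ is classical. Take $\theta=0$ and $h=n^{-1/(2\kappa+1)}$, and add to $\phi$ disjoint mean-zero bumps in $[a,b]$, of width $h$ and height $\pm ch^\kappa$. Each bump changes the survival function only on its own cell, and by $O(h^{\kappa+1})$. So the log-hazards are separated cell by cell, and Assouad's lemma applies.

For the other bounds, let $\Psi$ be a real Schwartz function with $\Psi(0)=1$ and Fourier transform supported in $[-1,1]$. Put
\[
\omega=\max\big(n^{1/(2\kappa+1/r)},\,C_0/\delta_\star\big),\qquad
\gamma(t)=c\,\omega^{-\kappa}\Psi(t)\cos(2\omega t).
\]
For small $c$, Proposition \ref{pro} applies, and $\|f_\gamma-\phi\|_{C^\kappa}\lesssim c$. Integration by parts shows that the distribution functions differ by $O(\omega^{-\kappa-1})$. Thus $f_\gamma$ is in the model. On $[a,b]$ the log-hazards differ by $\log(1+\gamma)+O(\omega^{-\kappa-1})$, which has $L_2$-norm of order $\omega^{-\kappa}$.

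By Proposition \ref{pro}, under one of the two mixtures any estimator errs by at least half this distance with probability at least $1/2-o(1)$. Finally, $\omega^{-\kappa}\asymp\rho_n^g$ in the second and third cases.\qed

\subsection{Proof of Theorem \ref{t3}}

Put $\Lambda_*(t)=\int_a^t\lambda_*$. This function is bounded in $C^{\kappa+1}(\R)$ and equals $\Lambda$ on $[a,b]$.

\medskip\noindent\emph{Upper bound for $\kappa\ge\min\{1/2,1/(2r)\}$.}
By Lemma \ref{unif}(ii) and \eqref{blur}, estimator (E1) has error $O_p(n^{-1/2}+\delta^{1+\min(\kappa,1)})$. This is $O_p(n^{-1/2})$ if $\kappa\ge1/(2r)$, and $O_p(\delta^{\kappa+1})$ otherwise.

In the third case with Gaussian scores, apply Lemma \ref{dec} with $s=\kappa+1<2$ to $F=\Lambda_*-\B_{u_0}\Lambda_*(a)$. Estimator (E2) then has error
\[
O_p\{\delta_\star^{\kappa+1}+n^\eta(\delta_\star^2+n^{-1/2})\},
\]
which is $O_p(\delta_\star^{\kappa+1})$ for small $\eta$.

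\medskip\noindent\emph{Upper bound for $\kappa<\min\{1/2,1/(2r)\}$.}
Use (E4), and note that $h^{\kappa+1}+n^{-1/2}\lesssim\epsilon_n$. Write $F\approx G$ on an interval if $F-G$ is there uniformly within $O_p(\epsilon_n)$ of a constant.

The definition of the estimator and Lemma \ref{unif}(i) and (iii) give
\begin{equation}\label{match}
\B_{\hat u-v}\hat\Lambda\approx\B_{u_0-v}\Lambda_*
\end{equation}
on the grid, uniformly over $v$ in the net. Both sides are bounded in $C^{\kappa+1}$, so they are within $O(h^{\kappa+1})$ of their linear interpolants. Hence \eqref{match} holds on $I_1$.

Let $v_1$ and $v_2$ be net points within $h$ of $u_0$ and $\hat u$, respectively. Put $u_1=\hat u-v_1$ and $u_2=u_0-v_2$. By \eqref{blur} and \eqref{match}, each of the two functions is close to a blurred version of the other:
\begin{equation}\label{two}
\B_{u_1}\hat\Lambda\approx\Lambda_*,\qquad \hat\Lambda\approx\B_{u_2}\Lambda_*\qquad\text{on }I_1 .
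\end{equation}

Let $\sigma=\|\hat u-u_0\|\le2\delta\log n$. If $\sigma\le2h$, then $\B_{u_2}\Lambda_*\approx\Lambda_*$ by \eqref{blur}. Otherwise $\|u_1\|,\|u_2\|\in[\sigma/2,2\sigma]$. Since $P(|\ip{u_1}\xi|>1/2)=o(1/n)$, \eqref{two} implies
\[
\Lambda_*-\B_{u_1}\B_{u_2}\Lambda_*\approx0\qquad\text{on }I_{1/2}.
\]
The left side is $O(\sigma)$ on the whole line. Convolve it with the measure in Lemma \ref{unb}(iii). At points of $[a,b]$, the region outside $I_{1/2}$ contributes $O(\sigma^{5/2})=o(n^{-1/2})$. So in both cases $\B_{u_2}\Lambda_*\approx\Lambda_*$ on $[a,b]$.

By \eqref{two}, $\hat\Lambda\approx\Lambda$ on $[a,b]$. Both vanish at $a$, so the error is $O_p(\epsilon_n)$. This completes (i) and the upper bound in (iii).

\medskip\noindent\emph{Lower bounds.}
Two normal error laws with means $n^{-1/2}$ apart give the bound $n^{-1/2}$. For the others, keep the setting of the previous proof and put $\Psi_1(s)=\Psi(s)\cos2s$ and
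\[
\omega=\max\big(n^{1/(2\kappa+1+1/r)},\,C_0/\delta_\star\big),\qquad
\gamma(t)=c\,\omega^{-\kappa}\Psi_1'(\omega t).
\]
Now $\|\gamma\|_2^2\lesssim c^2\omega^{-2\kappa-1}$ and $\|\gamma\|_{C^\kappa}\lesssim c$, so Proposition \ref{pro} applies for small $c$. Integration by parts gives, uniformly in $t$,
\[
\int_{-\infty}^t\phi\gamma=c\,\omega^{-\kappa-1}\{\phi(t)\Psi_1(\omega t)+O(\omega^{-1})\}.
\]
Thus $f_\gamma$ is in the model. The distribution functions differ by order $\omega^{-\kappa-1}$ at zero and by a smaller order at $a$. The two values of $\Lambda(0)$ therefore differ by order $\omega^{-\kappa-1}$, which is of order $\rho_n^\Lambda$ in the second and third cases.\qed

\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma \ref{bal}}

For any nondecreasing $w_i:J\to[1,L]$, the function $w_iR_i-1$ is bounded and has variation at most $2L$. Integration by parts bounds $|G_i(f)|$ by a constant times the supremum over $J$ of the primitive of $f(\cdot,\xi_i)$. Hence $|G_i(f)|\lesssim1$ and, for two members of $\mathcal F_1$,
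\begin{equation}\label{lip}
|G_i(f)-G_i(f')|\lesssim d_0(\ell,\ell')+|t-t'|+|\ip{u-u'}{\xi_i}|+|\ip{v-v'}{\xi_i}|,
\end{equation}
where $d_0$ is the supremum distance between primitives. If $\kappa\ge1$, the same bound holds within each cell of $\mathcal F_2$, with $d_0$ the supremum distance itself.

Under the metric $d_0+|t-t'|+\|u-u'\|+\|v-v'\|$, the entropy is $O(\epsilon^{-s})+\log N$. Here $s=\max(1,1/r)<2$, and $N=1$ for $\mathcal F_1$ and $N=n$ for $\mathcal F_2$.

Take nets at the scales $\epsilon_j=2^{-j}$, from $j=0$ down to a scale of order $n^{-1/2}$, separately in each cell for $\mathcal F_2$. A \emph{link} of level $j\ge1$ is plus or minus the difference between a point of the $j$th net and a nearest point of the preceding net. The links of level zero are plus or minus the net points. For a large constant $C_3$, put $H_j=C_3\epsilon_j^{-s}+\log N$. Then there are at most $e^{H_j-j}$ links of level $j$, and $H_j\le n$ for large $n$.

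Put $\eta_j=\epsilon_j^{-1}\sqrt{H_j/n}$, and let $E_{i-1}$ denote expectation given the first $i-1$ subjects. By \eqref{lip} and (A1), every link $f$ of level $j$ satisfies, whatever the choice of $w_i$,
\begin{equation}\label{mgf}
E_{i-1}\{e^{\eta_jG_i(f)}-1-\eta_jG_i(f)\}\le C_4H_j/n .
\end{equation}
Summing over all links, define
\[
\Phi_i=\sum_f\exp\Big\{\eta_j\sum_{l\le i}G_l(f)-H_j-C_4H_j\frac in\Big\}=\sum_fp_{i,f}\,e^{\eta_jG_i(f)} .
\]
The coefficients $p_{i,f}$ depend only on the first $i-1$ subjects. Put $\bar f_i=\sum_fp_{i,f}\eta_jf$. After seeing $\xi_i$, choose $w_i$ to minimize
\[
\max_\pi\int_J\{w(y)\pi(y)-1\}\bar f_i(y,\xi_i)\,dy ,
\]
where $\pi$ ranges over the nonincreasing functions $J\to[1/L,1]$. Break ties by least $L_2$-norm.

Both sets of functions are convex and compact in $L_2(J)$, and the integral is continuous and affine in each argument. For each $\pi$, the admissible choice $w=1/\pi$ gives zero. By the minimax theorem, the minimum is at most zero. By \eqref{ideal}, $E\{R_i(\cdot)\mid\xi_i\}$ is an admissible $\pi$. Therefore $E_{i-1}G_i(\bar f_i)\le0$, and \eqref{mgf} gives $E_{i-1}\Phi_i\le\Phi_{i-1}$.

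Since $\Phi_0\le2$, we have $\Phi_n\le e^x$ with probability at least $1-2e^{-x}$. On that event every link satisfies
\[
\frac1n\sum_iG_i(f)\le\frac{(1+C_4)H_j+x}{n\eta_j}\lesssim(1+x)\epsilon_j\sqrt{H_j/n}.
\]
These bounds sum over $j$ to $O\{(1+x)\sqrt{(1+\log N)/n}\}$.

By \eqref{lip}, the error in replacing a member of the family by its finest net point is
\[
\lesssim n^{-1/2}+\sup\Big\{\frac1n\sum_i|\ip u{\xi_i}|:u\in4\Theta,\ \|u\|\lesssim n^{-1/2}\Big\}.
\]
By symmetrization and contraction, this has mean $\lesssim n^{-1/2}\{1+(\sum_jj^{-2r})^{1/2}\}\lesssim n^{-1/2}$.\qed

\subsection{Proof of Lemma \ref{unif}}

The summands of $A_v(t;u,\ell)$ are independent and bounded, and they satisfy the bound \eqref{lip}. By (A1) and Dudley's inequality, $A_v$ is uniformly within $O_p(n^{-1/2})$ of its mean. If $t\in I_1$ and $|\ip v\xi|\le1$, a summand equals $\int_a^t\ell(s+\ip{u-v}\xi)\,ds$. The event $|\ip v\xi|>1$ has probability $o(1/n)$, uniformly over $v\in\mathcal U$. This proves (i). For $v=0$ the same argument covers all $t\in J$.

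By Lemma \ref{bal}, $\hat A_v(t)-A_v(t;u_0,\lambda_*)$ is uniformly within $O_p(n^{-1/2})$ of
\[
\frac1n\sum_i\int_Jw_i\psi_{v,t}\{dN_i-R_i\lambda_*(y+D_i)\,dy\}.
\]
The summands are bounded martingale differences in $i$. Their increments between $(v,t)$ and $(v',t')$ have conditional variance $O(\|v-v'\|+|t-t'|)$ given the earlier subjects.

Chain over dyadic scales $\epsilon$ from one down to $h$, taking $\mathcal N$ itself as the last net. At each level use the martingale Bernstein inequality (Freedman, 1975) and a union bound. The maximum over $\mathcal N$ is then of stochastic order
\[
\sum_{\epsilon}\Big\{\Big(\frac{\epsilon^{1-1/r}}n\Big)^{1/2}+\frac{\epsilon^{-1/r}}n\Big\}.
\]
Since $h^{-1/r}/n=h^{2\kappa+1}$, this is $O(\epsilon_n)$, which proves (iii).

For (ii), fix $v=0$ and use a grid on $J$ of mesh $n^{-1/2}$. The entropy $\epsilon^{-1/r}$ is now replaced by $\log(e/\epsilon)$, and the sum is $O(n^{-1/2})$. The bound extends between grid points because $\hat A_0$ is monotone and its target is Lipschitz.\qed

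\subsection{Proof of Lemma \ref{scale}}

Put $\kappa_1=\min(\kappa,1)$, and define $e_i$, $D_i$ and $Y_i^0$ for the second part as before. For a pair of subjects and an offset $x$, let
\[
s(x)=\Delta_11\{e_1-x\le\min(e_2,b)\}-\Delta_21\{e_2\le\min(e_1-x,b)\}.
\]
Compensating the two counting processes gives $E\{s(x)\mid U_1,U_2\}=m(D_1+x,D_2)$, where
\[
m(y,z)=E\Big\{\int_{V_{y,z}+z}^{V_{y,z}+y}\lambda\Bigm|U_1,U_2\Big\},\qquad V_{y,z}=\min(Y_1^0-y,\,Y_2^0-z,\,b).
\]
Put $Q=E\{\lambda(V_{0,0})\mid U_1,U_2\}$. By (A3) and (A4), $L^{-3}\le Q\le L$. We claim that
\begin{equation}\label{lin}
|m(y,z)-(y-z)Q|\lesssim(|y|+|z|)^{1+\kappa_1}.
\end{equation}
For $|y|,|z|\le4$ this follows from (A4) and $|V_{y,z}-V_{0,0}|\le|y|+|z|$. Otherwise it follows from $|m|\le1$.

Take $k=\lceil\delta^{-1/r}\log^4n\rceil$ and $x=\log^{-4}n$. Let $\zeta$ consist of the first $k$ coordinates of the difference between the two score vectors. Put $H=E(Q\zeta\zeta^\top)$, whose eigenvalues are bounded away from zero and infinity. Divide the second part into three groups of disjoint pairs. Let $\hat H$ be the average of $\zeta\zeta^\top s(x)/x$ in one group, and let $S_1,S_2$ be the averages of $\zeta s(0)$ in the other two. Define
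\[
\hat\tau^2=\ip{\hat H^{-1}S_1}{\hat H^{-1}S_2}_+ ,
\]
with value zero if $\hat H$ is singular.

By \eqref{lin} and (A1), the bias of $\hat H$ is $O(\delta/x+x^{\kappa_1})$ in operator norm. Its variance in Frobenius norm is $O\{k^2/(nx^2)\}$, which is polynomially small since $r>1/2$. So $\|\hat H-H\|=O_p(\log^{-2}n)$.

Let $u_0^{(k)}$ consist of the first $k$ coordinates of $u_0$. The remaining coordinates have norm at most $2k^{-r}\le2\delta\log^{-2}n$. By \eqref{lin}, each $S_l$ has mean $Hu_0^{(k)}+O(\delta\log^{-2}n)$, and its covariance has norm $O(1/n)$. Given $\hat H$, the inner product therefore has mean $\tau^2+O_p(\delta^2\log^{-2}n)$ and variance $O_p(\delta^2/n+k/n^2)$. This variance is smaller than $\delta^4$ by a power of $n$.\qed

\subsection{Proof of Lemma \ref{unb}}

(i) Let $\varphi$ be the characteristic function of a unit projection of $\xi$, and let $D$ be the difference of two independent copies of that projection. Then $1-|\varphi(x)|^2=E(1-\cos xD)$. The variable $D$ has density at most $L$ and lies in $[-2,2]$ with probability at least $1/2$. The set
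\[
\{|y|\le2:1-\cos xy\le\epsilon^2\min(x^2,1)\}
\]
has measure $O(\epsilon)$, uniformly in $x\ne0$. Taking $\epsilon$ to be a small multiple of $1/L$ proves (i).

(ii) Let $\varphi(x)=Ee^{\ii x\ip u\xi}$. By (i),
\[
|1-\varphi|^2\le\min(x^2\|u\|^2,4)\lesssim1-|\varphi|^2 .
\]
For complex numbers $p$ and $q$ it follows that
\[
|p-q|^2\lesssim|p\varphi-q|^2+|p|^2(1-|\varphi|^2)=E|pe^{\ii x\ip u\xi}-q|^2 .
\]
Apply this to the Fourier transforms of $F$ and $G$, and integrate over $x$.

(iii) Let $\varphi_l$ be the characteristic function of $\ip{u_l}\xi/\sigma$, and put
\[
\varkappa=\frac{1-\varphi_2}{1-\varphi_1\varphi_2}-1=\varphi_2\,\frac{\varphi_1-1}{1-\varphi_1\varphi_2}.
\]
We show that $\varkappa$ is bounded in the Sobolev space $H^2(\R)$. By (i), $|1-\varphi_1\varphi_2|\gtrsim\min(x^2,1)$. The variables are centered and have bounded fourth moments. So on $[-1,1]$, both $\varphi_1-1$ and $1-\varphi_1\varphi_2$ equal $x^2$ times a function with two bounded derivatives. Their ratio therefore has two bounded derivatives on the whole line.

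Moreover, $\varphi_2$ is bounded in $H^2$. Indeed, the corresponding density $p_2$ is bounded, and so $\int(1+y^4)p_2^2\lesssim1$. This proves the claim about $\varkappa$.

Hence $\varkappa$ is the Fourier transform of a function $p$ with $\int(1+y^4)p^2\lesssim1$. Let $\mathsf m$ be the unit mass at zero plus the measure with density $\sigma^{-1}p(\cdot/\sigma)$. The two bounds on $|\mathsf m|$ follow from the Cauchy--Schwarz inequality. The convolution identity follows by comparing Fourier transforms of finite measures.\qed

\subsection{Proof of Lemma \ref{dec}}

Lemma \ref{scale} gives $h\asymp\delta_\star$ and $|\hat\tau^2-\tau^2|\le h^2$ with probability tending to one. Let $K_z$ have Fourier transform $\chi_1(x)e^{zx^2/2}$. Three integrations by parts give
\[
|K_z(y)|+|K_z'(y)|\lesssim e^{|z|}(1+|y|)^{-3}.
\]
Now $K=h^{-1}K_z(\cdot/h)$ with $z=\hat\tau^2/h^2\le\eta\log n$. This gives the norm bounds, and also $\int_{|y|>1}|K|\lesssim n^\eta h^2$. Extending the integral from $J$ to $\R$ therefore costs $O(n^\eta h^2\|F\|_\infty)$.

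For Gaussian scores, $\B_{u_0}$ is convolution with $N(0,\tau^2)$. Thus $K*\B_{u_0}F$ is the convolution of $F$ with $h^{-1}K_{z'}(\cdot/h)$, where $z'=(\hat\tau^2-\tau^2)/h^2\in[-1,1]$. The kernel $K_{z'}$ is even, integrates to one and has a bounded absolute moment of order $s<2$. Its approximation error is therefore $O(\|F\|_{C^s}h^s)$.\qed

\end{document}
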